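\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tb}{\bar\theta}
\newcommand{\F}{\mathcal{F}}

\title{Powell Damping Across Restarts Can Make\\ Safeguarded Anderson Acceleration Diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AA-DLADMM trains neural networks by applying the stabilized type-I Anderson acceleration of Zhang, O'Donoghue and Boyd to an alternating minimization sweep. The update listed in both papers simplifies Powell's damping by an identity that fails at restarts. We show that the global convergence theorem for nonexpansive maps is false for this update. Let $\tb$ and $\tau$ be the damping and restart thresholds. Assume $6\tau\le\tb\le1/10$, memory $m\ge2$, and a safeguard constant of at least one. The method converges for every contraction with factor at most $1-\tb$. At factor $1-(1-12\tau)\tb$, its iterates can be unbounded, for the gradient step of a strongly convex function of two variables. It can also divide by zero on a $2\times2$ positive definite system. A one-line repair restores the known bound on the inverse Jacobian estimate, which is exponential in the dimension. For $m$ repaired updates from the identity with arbitrary admissible secant pairs, we replace this bound by a dimension-free one that is asymptotically sharp. Finally, on convex semialgebraic training problems, the repaired method has no rate $O(k^{-1-\delta})$ with a fixed $\delta>0$.
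\end{abstract}

\section{Introduction}

Alternating minimization trains a neural network by treating the outputs of its layers as variables and updating one block at a time. Its general guarantees are sublinear, of order $1/k$ \cite{dladmm,zeng}. To improve on this, Ebrahimi, Batista and Deghat \cite{ebd} proposed AA-DLADMM, which regards one sweep as a fixed-point map and applies Anderson acceleration to it. They state a convergence theorem, and an r-linear rate for convex subanalytic objectives.

Their accelerator comes from Zhang, O'Donoghue and Boyd \cite{zob}, who introduced it as the first Anderson method that converges for every nonexpansive map with a fixed point. It combines Powell damping with threshold $\tb$, restarts with threshold $\tau$ and memory $m$, and a residual safeguard. Both analyses rely on the following bound for the Jacobian estimate $B_k\in\R^{n\times n}$:
\begin{equation}\label{old}
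\norm{B_k^{-1}}\le \tb^{-m}\Big(3\big((1+\tb+\tau)/\tau\big)^m-2\Big)^{n-1}.
\end{equation}

Two features of network training call for a closer look at this bound. (\textit{i}) Flat residuals. The relaxed activation constraints limit how far a hidden unit moves in one sweep, so the residual can be constant along a long segment. There, damping and restarting occur in the same iteration. In that case the listed update differs from the one for which \eqref{old} was proved. (\textit{ii}) High dimension. The exponent in \eqref{old} counts every weight and activation, and the bound enters the rate constants in \cite{ebd}.

We determine how much of the theory survives and how far it can be improved. Our contributions are as follows.
\begin{itemize}
\item We locate the convergence threshold of the listed update. It converges for all contraction factors up to $1-\tb$, and its iterates can be unbounded at $1-(1-12\tau)\tb$. The example requires $m\ge2$, $6\tau\le\tb\le1/10$ and a safeguard constant $D\ge1$.
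\item Under the same conditions, we give a positive definite quadratic on which the third iteration divides by zero. For large $D$ and a Gaussian start, the fourth iterate has infinite expected norm.
\item For $m$ repaired updates from the identity, with arbitrary admissible secant pairs and $n\ge m$, we show that the worst value of $\norm{B_m^{-1}}$ is asymptotic to $\tb^{-1}(2/(\tau\tb))^{m-1}$ as $\tb,\tau\to0$.
\item We show that the repair does not deliver the r-linear rate of \cite{ebd}. On a ReLU network with activation tolerance $\epsilon$, it can also need $\Omega(\tb^2/\epsilon)$ iterations, for any memory.
\end{itemize}

Section~\ref{related} reviews earlier work. Section~\ref{algo} specifies the problem and the algorithm. Section~\ref{analysis} states the results, and Section~\ref{concl} concludes. The proofs are in the appendices.

\section{Related Work}\label{related}

\textbf{Alternating minimization:} ADMM and block coordinate descent for deep networks are analyzed in \cite{dladmm,zeng}. The formulation with relaxed activation constraints used in \cite{ebd} comes from Wang et al.\ \cite{mdlam}.

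\textbf{Stabilized Anderson acceleration:} Fang and Saad \cite{fang} introduced the type-I form of Anderson's method. Zhang et al.\ \cite{zob} combined it with the damping of Powell \cite{powell70} and the restarts of Gay and Schnabel \cite{gay}. This is the closest work to ours. Their argument applies to the damping rule defined in their Section~3.1, and our counterexamples concern the rule listed in their Algorithm~3. We examined, and refer to, the arXiv version of that paper. Our counterexamples do not concern other globalizations, such as \cite{fu,garstka,bian}.

\textbf{Counterexamples:} Mai and Johansson \cite{mai} found a strongly convex function on which Anderson acceleration with memory one cycles. Quartz, Liu and De Sterck \cite{quartz} showed that, with memory at least two, it can escape to infinity for arbitrarily small contraction factors. Those examples concern the type-II method without a safeguard. A residual safeguard forces every infinite run on a contraction to return arbitrarily close to the solution, so a divergent run must escape again from ever smaller distances. Our construction prescribes the iterates first and interpolates a function afterwards, a technique that we take from Powell \cite{powell84} and Dai \cite{dai}. Power functions, used in Theorem~\ref{price}(a), are the standard slow examples for proximal iterations; see, e.g., \cite{jia}.

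\section{The Algorithm}\label{algo}

Table~\ref{notation} lists the notation. All norms are Euclidean or spectral.

\begin{table}[h]
\centering
\caption{Notation}\label{notation}
\begin{tabular}{ll}
\toprule
$G$, $g(x)=x-G(x)$ & Fixed-point map and residual\\
$x_k$, $\tilde x_k$ & Iterate and trial point\\
$s$, $y$, $\hat s$ & Secant step, residual difference, orthogonalized step\\
$m\ge1$; $\tb,\tau,\alpha\in(0,1)$ & Memory; damping, restart and averaging parameters\\
$\delta_\nu=D\norm{g(x_0)}(\nu+1)^{-1-\varepsilon}$ & Safeguard level after $\nu$ accepted steps, with $D,\varepsilon>0$\\
$\rho$, $\epsilon$ & Penalty parameter and activation tolerance\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Problem formulation}

The training problem of \cite[Problem 3]{ebd} has input $a_0$, activation functions $h_l$, a convex loss $R$ and convex regularizers $\Omega_l$.

\medskip\noindent\textbf{Problem 1.}
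\[
\min\ \F=R(z_L)+\sum_{l=1}^L\Omega_l(W_l)+\frac\rho2\sum_{l=1}^L\norm{z_l-W_la_{l-1}-b_l}^2
\quad\text{s.t.}\quad |a_l-h_l(z_l)|\le\epsilon\ \ (l<L).
\]
The constraints are entrywise. A \emph{sweep} updates $W$, $a$, $z$, $b$, in the order of \cite[Section 3.3]{ebd}. We take each update to be an exact block minimization. In our instances the penalty has a scalar Hessian in each block, so this agrees with the quadratic models of \cite{ebd} when their constants are tight.

\subsection{Anderson acceleration}

Powell's damping factor is
\[
\psi(\eta)=1\quad\text{if }|\eta|\ge\tb,\qquad
\psi(\eta)=\frac{1-\operatorname{sign}(\eta)\tb}{1-\eta}\quad\text{if }|\eta|<\tb,
\]
with $\operatorname{sign}(0)=1$. It lies in $[1-\tb,1+\tb]$.

\begin{center}
\begin{tabular}{p{0.93\textwidth}}
\toprule
\textbf{Algorithm 1:} Stabilized type-I Anderson acceleration\\
\midrule
Set $B_0=I$, $\nu=0$ and $x_1=\tilde x_1=x_0-\alpha g(x_0)$. The memory is empty. For $k=1,2,\dots$:\\
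1. Set $s=\tilde x_k-x_{k-1}$ and $y=g(\tilde x_k)-g(x_{k-1})$. Let $\hat s$ be the component of $s$ orthogonal to the stored directions, and let $B=B_{k-1}$.\\
2. If $m$ directions are stored or $\norm{\hat s}<\tau\norm s$, \emph{restart}: empty the memory and set $\hat s=s$, $B=I$. Otherwise store $\hat s$.\\
3. Set $\eta=\hat s^\top B^{-1}y/\norm{\hat s}^2$ and $\theta=\psi(\eta)$, and form $\tilde y$ by rule (L) or (R) below.\\
4. Set $B_k=B+(\tilde y-Bs)\hat s^\top/\norm{\hat s}^2$ and $\tilde x_{k+1}=x_k-B_k^{-1}g(x_k)$.\\
5. If $\norm{g(x_k)}\le\delta_\nu$, \emph{accept}: set $x_{k+1}=\tilde x_{k+1}$ and increase $\nu$ by one. Otherwise set $x_{k+1}=x_k-\alpha g(x_k)$.\\
\bottomrule
\end{tabular}
\end{center}

The listed rule and the repaired rule are
\begin{align}
\tilde y&=\theta y-(1-\theta)g(x_{k-1}),\tag{L}\\
\tilde y&=\theta y+(1-\theta)Bs.\tag{R}
\end{align}
Both \cite{zob} and \cite{ebd} define (R) and then list (L), on the grounds that $B_{k-1}s=-g(x_{k-1})$. At a restart, however, $B$ is the identity rather than $B_{k-1}$.

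A run stops if $g(x_k)=0$. It \emph{breaks down} if $B_k$ is singular. The listings update $B_k^{-1}$ by the Sherman--Morrison formula, in which a breakdown is a division by zero. We call an update \emph{undamped} if $\theta=1$.

With (L), Algorithm~1 is Algorithm~3 of \cite{zob}. It is also the acceleration step in lines 4--13 of Algorithm~1 of \cite{ebd}, with the sign of the residual and the fallback step taken from \cite{zob}. We omit the additional outer test in \cite{ebd}. Its fallback point is never updated in the listing, and the convergence argument there does not use it.

As in both listings, the direction that causes a restart is not stored. All our results also hold for the variant that stores it.

\section{Convergence Analysis}\label{analysis}

The counterexamples use the following range of parameters.

\begin{assumption}\label{ass}
$m\ge2$, $\ 6\tau\le\tb\le1/10$ and $D\ge1$. The parameters $\alpha$ and $\varepsilon$ are arbitrary.
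\end{assumption}

This includes the values $m=5$, $\tb=10^{-2}$, $\tau=10^{-3}$, $D=10^6$ used in the experiments of \cite{zob}.

\begin{lemma}\label{embed}
Let $\mu>0$, and let $f$ be $\mu$-strongly convex with a $(1-\mu)$-Lipschitz gradient. Then every run of Algorithm~1 with $g=\nabla f$ is reproduced by a run on the sweep of a convex, coercive instance of Problem~1 with $L=1$. Its loss is strongly convex, has a Lipschitz gradient, and is quadratic if $f$ is.
\end{lemma}

Lemma~\ref{embed} turns the examples of Theorems~\ref{threshold} and~\ref{quadratic} into training problems.

\begin{lemma}\label{agree}
Let $G$ be nonexpansive. Under (R), no breakdown occurs and $\norm{B_k^{-1}}$ is bounded in terms of $m,n,\tb,\tau$. Rules (L) and (R) can differ only when $k=1$ or a restart occurs, and then only if $s^\top y<\tb\norm s^2$.
\end{lemma}

The first assertion is due to \cite{zob}. The next lemma shows that ReLU networks do produce the exceptional case.

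\begin{lemma}\label{relu}
For $0<\epsilon\le1/8$ there is an instance of Problem~1 with one hidden ReLU unit, two samples, squared loss and optimal value zero, with the following property. On a line $t\mapsto x(t)$, the sweep satisfies
\[
G(x(t))=x(t-2\epsilon),\qquad \F(x(t))\ge1/16\qquad(1/2\le t\le1).
\]
Under (L) with $x_0=x(1)$, for each fixed $k\ge1$ we have $\norm{B_k^{-1}}\ge\alpha\tb^{-k}$ once $\epsilon$ is small enough.
\end{lemma}

Thus no bound like \eqref{old} holds for (L) on these sweeps. This alone would leave room for another proof of convergence. Our main result excludes one.

\begin{theorem}[Convergence threshold]\label{threshold}
Consider Algorithm~1 with rule (L).
\begin{enumerate}
\item[(a)] If $G$ is a contraction with factor at most $1-\tb$, then no run breaks down and every run converges to the fixed point.
\item[(b)] Let Assumption~\ref{ass} hold and put $\mu=(1-12\tau)\tb$. There are a $\mu$-strongly convex $f:\R^2\to\R$ with a $(1-\mu)$-Lipschitz gradient and a point $x_0$ such that the run with $g=\nabla f$ never breaks down and is unbounded. Moreover, for every $M$,
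\[
\lim_{N\to\infty}\frac1N\,\#\{k\le N:\norm{x_k}\le M\}=0.
\]
\end{enumerate}
\end{theorem}

In (b), $G$ is a contraction with factor $1-\mu$. For $\tb=10^{-2}$ and $\tau=10^{-3}$, convergence is therefore guaranteed at factor $0.99$ and can fail at $0.99012$. Part (b) contradicts the global convergence result of \cite[Section 4]{zob} for the listed algorithm.

The theorem concerns the whole sequence. A subsequence still converges, so a residual stopping test would eventually succeed. The function $f$ is $C^\infty$ except at its minimizer, but it is tuned at infinitely many scales. A single failure of the same kind already occurs on a linear system.

\begin{theorem}[Breakdown on a quadratic]\label{quadratic}
Let Assumption~\ref{ass} hold. There is $\sigma\in(2\tb^2,\tb)$ such that Algorithm~1 with rule (L) and
\[
g(x)=Ax-\begin{pmatrix}1\\0\end{pmatrix},\qquad
A=\begin{pmatrix}\sigma&\tb\\ \tb&1/2\end{pmatrix},\qquad x_0=0,
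\]
breaks down at $k=3$. Here $0\prec A\prec I$. If $D>3^{2+\varepsilon}$ and $U$ is a sufficiently small neighborhood of $0$, then $x_4$ is defined for almost every $x_0\in U$, and $\int_U\norm{x_4}\,dx_0=\infty$.
\end{theorem}

We now turn to the repaired rule. Call pairs $(s_i,y_i)_{i=1}^m$ \emph{admissible} if $s_i\ne0$, $\norm{y_i-s_i}\le\norm{s_i}$, and the Gram--Schmidt vectors satisfy $\norm{\hat s_i}\ge\tau\norm{s_i}$. Nonexpansiveness and the restart test supply these conditions, and \eqref{old} is derived from them. Let $\Gamma^*$ be the supremum of $\norm{B_m^{-1}}$ over admissible pairs in $\R^n$, where $B_m$ results from $m$ successive updates of $B_0=I$ by rule (R).

\begin{theorem}[Sharp inverse bound]\label{sharp}
Put $\Gamma=\tb^{-1}\big(2/(\tau\tb)\big)^{m-1}$. For all $n\ge m\ge1$ and $\tb,\tau\in(0,1)$,
\[
(1-\tb/2)(1-\tau^2)^{(m-1)/2}\,\Gamma\ \le\ \Gamma^*\ \le\ 1+(1+\tb)^{m-1}\Big(1+(m-1)\sqrt{\tb/2}\Big)\Gamma .
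\]
\end{theorem}

For $m=5$, $\tb=10^{-2}$ and $\tau=10^{-3}$, this places $\Gamma^*$ between $1.5\cdot10^{23}$ and $2.2\cdot10^{23}$, whereas \eqref{old} exceeds $10^{15n-5}$. For nonexpansive $G$, the upper bound covers every iteration of the variant of (R) that stores the restart direction. The lower bound concerns arbitrary admissible pairs; we do not claim that a run produces them.

\begin{theorem}[Lower bounds for the repaired rule]\label{price}
Consider Algorithm~1 with rule (R) and any parameters.
\begin{enumerate}
\item[(a)] For each integer $q\ge2$, there is a convex, coercive, semialgebraic instance of Problem~1, whose loss has a Lipschitz derivative, and a run with $\F(x_k)-\min\F\ge c\,k^{-1-1/(q-1)}$ for all $k\ge1$ and some $c>0$.
\item[(b)] On the instance of Lemma~\ref{relu} with $x_0=x(1)$, we have $\F(x_k)\ge1/16$ for all $k\le\tb^2/(4\epsilon)$.
\end{enumerate}
\end{theorem}

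Hence neither rule gives the r-linear guarantee of \cite[Theorem 2]{ebd} on all convex subanalytic problems. Rule (L) can break down, and rule (R) can be sublinear with an exponent arbitrarily close to one.

\section{Conclusion}\label{concl}

Under Assumption~\ref{ass}, the listed accelerator is guaranteed to converge on contractions up to the factor $1-\tb$, and this threshold cannot be raised by $12\tau\tb$. Using (R) in place of (L) restores a bounded inverse, and Theorem~\ref{sharp} gives the sharp size of that bound for admissible secants. The price is sublinear convergence on flat problems. We leave open whether (L) has an unbounded run on a fixed quadratic, and whether actual runs of (R) attain the bound of Theorem~\ref{sharp}.

\appendix

\section{Proofs of Lemmas \ref{embed}--\ref{relu}}

\begin{proof}[Proof of Lemma~\ref{embed}]
Take one sample with zero input and $\Omega_1(W)=\frac12\norm W^2$, so that
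\[
\F=R(z)+\tfrac12\norm W^2+\tfrac\rho2\norm{z-b}^2.
\]
The sweep preserves the subspace $\{W=0,\ z=b\}$ and acts on it as $\operatorname{prox}_{R/\rho}$. Algorithm~1 preserves this subspace too. The parametrization by $b$ multiplies all inner products by two, which changes none of its steps.

Put $\Psi=\frac12\norm\cdot^2-f$. It is $\mu$-strongly convex with a $(1-\mu)$-Lipschitz gradient. Hence $R=\rho(\Psi^*-\frac12\norm\cdot^2)$ is strongly convex with a Lipschitz gradient, where $\Psi^*$ is the convex conjugate. The proximal equation is $\nabla\Psi^*(z)=b$, so $\operatorname{prox}_{R/\rho}(b)=b-\nabla f(b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{agree}]
Under (R) we have $B_k=B+\theta(y-Bs)\hat s^\top/\norm{\hat s}^2$. Since $\norm y\le2\norm s$,
\begin{equation}\label{det}
\left|\frac{\det B_k}{\det B}\right|=|1-\theta(1-\eta)|\ge\tb,
\qquad \norm{B_k}\le\norm B+\frac{2(2+\norm B)}{\tau}.
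\end{equation}
At most $m+1$ updates separate $B_k$ from the identity, and $\norm{B_k^{-1}}\le\norm{B_k}^{n-1}/|\det B_k|$. This gives the bound.

If $k\ge2$ and no restart occurs, then $Bs=-g(x_{k-1})$ and the rules agree. Otherwise $B=I$ and $\hat s=s$, so $\eta=s^\top y/\norm s^2$. If $\eta\ge\tb$, both rules give $\tilde y=y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{relu}]
Let $u=(1,-1)$ and $\mathbf1=(1,1)$. Take $a_0=u$, $\rho=1$, $R(z_2)=\frac12\norm{z_2}^2$, $\Omega_1=W_1^2$ and $\Omega_2=2|W_2-1|$, with biases shared by the samples. The optimal value is zero. Define $x(t)$ by
\begin{gather*}
W_1=t/2+\epsilon,\qquad W_2=1,\qquad b_1=2,\qquad b_2=-2,\\
z_1=2\cdot\mathbf1+tu,\qquad a_1=2\cdot\mathbf1+(t+\epsilon)u,\qquad z_2=\tfrac12(t+\epsilon)u.
\end{gather*}
Let $1/2\le t\le1$. Then $t\ge4\epsilon$ and $\F\ge W_1^2\ge1/16$.

The sweep first sets $W_1=t/2$. It keeps $W_2=1$, because the derivative of the penalty there is $(t+\epsilon)^2<2$. Clipping to the constraints then gives $a_1=2\cdot\mathbf1+(t-\epsilon)u$ and $z_1=2\cdot\mathbf1+(t-2\epsilon)u$. Finally $z_2=\frac12(t-\epsilon)u$, and the biases do not change. The result is $x(t-2\epsilon)$.

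While all evaluated points lie on this segment, $y=0$ and $\theta=1-\tb$. Rule (L) gives $\tilde y=-\tb g(x_{k-1})$. By induction, $B_k$ acts along the line as multiplication by $\tb^k/\alpha$. For fixed $k$, the points involved lie within $O(\epsilon)$ of $x(1)$, with $t\le1$, and so remain on the segment.
\end{proof}

\section{Proof of Theorem \ref{threshold}}

\textbf{Part (a).} Every secant satisfies $s^\top y\ge\tb\norm s^2$. By Lemma~\ref{agree}, the run coincides with that of (R), and $\norm{B_k^{-1}}\le C$. Since $\norm{g(x)}\ge\tb\norm{x-x^*}$, an accepted step gives $\norm{x_{k+1}-x^*}\le(\tb^{-1}+C)\delta_\nu$. Every other step multiplies the error by at most $1-\alpha\tb$. So the error tends to zero, whether finitely or infinitely many steps are accepted.

\medskip\noindent\textbf{Part (b).} We start from $f(x)=\norm x^2/4$ and add bumps in stages. Each stage steers the run close to the origin, produces an uphill step, and makes the damped update at the following restart nearly singular. The run jumps far away and returns along a ray. No stage changes a residual on which the earlier run depends.

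\medskip\noindent\textbf{1. Constants and bumps.} Put
\[
p=6\tau\le\frac1{10},\qquad K=\frac1{2p}-1\ge4,\qquad \ell=\frac1{2K}\le\frac18,\qquad
\eta^*=\frac{\tb K}{K+1-\tb}.
\]
Then $1-\ell/p=-1/K$ and $\mu=\tb K/(K+1)<\eta^*<\tb$.

For $t>0$, choose a smooth $\chi$ with $|\chi'|\le1$, $\chi(u)=u$ on $[0,t]$, and $\chi=0$ on $[3t,\infty)$. For $c\in\R^2$ and $\kappa\in\R$, define
\[
\varphi_{c,t,\kappa}(x)=-\kappa\int_{\norm{x-c}}^\infty\chi(u)\,du.
\]
This smooth function is supported within distance $3t$ of $c$, and its gradient is $\kappa(x-c)$ for $\norm{x-c}\le t$. Its Hessian has eigenvalues $\kappa\chi'(u)$ and $\kappa\chi(u)/u$, so it has norm at most $|\kappa|$.

In particular, take $\kappa=\eta^*-\mu$, $c=q-w/\kappa$ and $t=\norm w/\kappa$. This bump changes the gradient at $q$ by $w$ and is supported within $4\norm w/\kappa$ of $q$. We call it a \emph{correction} at $q$.

With $t=\frac54(1-p)$, define the model
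\[
\Phi=\varphi_{(1+p-t,\,5),\,t,\,-2/5}+\varphi_{(1,0),\,\ell,\,\eta^*-1/2}.
\]
The first support lies in $[-4,4]\times[5/4,9]$, and the second lies within $3/8$ of $(1,0)$. They are disjoint, so $\norm{\nabla^2\Phi}\le\frac12-\eta^*$. They avoid the disc $\norm x<5/8$ and the cones of half-angle $1/4$ about both negative half-axes. The residual $\bar g(x)=x/2+\nabla\Phi(x)$ satisfies
\begin{equation}\label{model}
\bar g(1+p,5)=(p,\tfrac52),\qquad \bar g(1,0)=(\tfrac12,0),\qquad \bar g(1+\ell,0)=(\tfrac12+\eta^*\ell,0).
\end{equation}

\medskip\noindent\textbf{2. Prescribing a step.} Suppose that $x_k=\tilde x_k$ and update $k$ is undamped. Then
\[
B_k=\hat B+\frac{g(x_k)\hat s^\top}{\norm{\hat s}^2},\qquad
\hat B=B-\frac{(g(x_{k-1})+Bs)\hat s^\top}{\norm{\hat s}^2}.
\]
Neither $\hat B$, $\hat s$ nor the restart decision depends on $g(x_k)$. Given a desired next step $s^+$, put $\lambda=\hat s^\top s^+/\norm{\hat s}^2$. If $\lambda\ne-1$, the equation $B_ks^+=-g(x_k)$ is equivalent to
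\begin{equation}\label{steer}
g(x_k)=-\hat Bs^+/(1+\lambda).
\end{equation}

\medskip\noindent\textbf{3. The start of a stage.} A stage begins at an iterate $x_k$, with an orthonormal frame $(e,d)$, in the following situation.
\begin{itemize}
\item $x_k$ is a negative multiple of $d$, and $B_k=\bar B:=I-\frac12dd^\top$.
\item The memory after iteration $k$ is empty or holds one multiple of $d$.
\item $g(x)=x/2$ near $0$ and near $x_k$, and $x_k$ differs from all earlier evaluated points.
\item $\norm{g(x_k)}<\delta_\nu$, and either $k=1$ or $x_k$ was reached by a fallback step.
\end{itemize}
For $x_0=(0,-1)$ and the standard frame, this holds at $k=1$, since $D\ge1$.

Left unchanged, the run would step to $0$. We can send it instead to any target near $0$ by changing $g(x_k)$. If $k>1$, the matrix $B_k$ does not depend on this value, and we set $g(x_k)=-\bar Bs^+$. If $k=1$, we use \eqref{steer}, in which $\lambda>0$. In both cases $g(x_k)\to x_k/2$ and $B_k\to\bar B$ as the target tends to $0$. So the step is still accepted, and for $k=1$ the update stays undamped.

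\medskip\noindent\textbf{4. The approach.} Use coordinates in the frame $(e,d)$. For small $r>0$ and a small angle $\phi$, put
\[
e'=(\cos\phi,\sin\phi),\qquad q_0=r(1+p,5),\qquad q_1=re',\qquad q_2=r(1+\ell)e'.
\]
We prescribe the path $x_k,q_0,q_1,q_2$ by \eqref{steer}. In Steps 4--6, limits are taken as $r\to0$.

We want the secant that ends at $q_0$ to be the only stored direction once it has been processed. This happens if the memory was empty. It also happens in the variant that stores restart directions, because the direction of this secant tends to $d$. In the remaining case, insert the point $\sqrt r\,x_k$ before $q_0$. The inserted step causes a restart and empties the memory.

At the inserted point and at $q_0$, we have $\hat s=s$, $s/\norm s\to d$ and $\norm{s^+}=o(\norm s)$. If $B^-$ denotes the preceding Jacobian estimate, then $B\in\{I,B^-\}$ and
\[
\hat B=B+(B^--B)ss^\top/\norm s^2.
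\]
So $B^-\to\bar B$ implies $\hat B\to\bar B$. Also $\lambda\to0$, the prescribed residual is $-\bar Bs^++o(\norm{s^+})$, and the new estimate tends to $\bar B$. The ratio $\eta$ tends to $1/2$ or $1$, so these updates are indeed undamped.

Let $B'$ be the estimate formed at $q_0$. It depends continuously on $\phi$ and tends to $\bar B$ uniformly in $\phi$. Since $\det[e',\bar Be']=-\frac14\sin2\phi$, the intermediate value theorem gives $\phi=\phi(r)\to0$ for which $B'e'$ is exactly parallel to $e'$. Fix this angle. Then $g(q_0)=r(p,\frac52)+o(r)$. At the inserted point $x$, if there is one, $g(x)=x/2+o(\norm x)$.

\medskip\noindent\textbf{5. The jump.} At $q_1$ we have $s=-r(p,5)+o(r)$ and $\hat s=-r(p,0)+o(r)$. Since $p/\sqrt{p^2+25}>\tau$ and $m\ge2$, there is no restart. Hence $\hat B=B'$ and $1+\lambda\to1-\ell/p=-1/K$. Formula \eqref{steer} gives
\[
g(q_1)=K_r\,r\ell e',\qquad K_r\to K.
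\]
Here $\eta=1/(1+\lambda)\to-K$, so the update is undamped and nonsingular. The step from $q_1$ to $q_2$ is uphill.

At $q_2$ the two stored directions span the plane, so a restart occurs, with $s=r\ell e'$. Prescribe $g(q_2)=g(q_1)+\eta s$, with $\eta\in(0,\tb)$ still to be chosen. Rule (L) gives $\tilde y=\beta s$, where
\[
\beta=\frac{(1-\tb)\eta-(\tb-\eta)K_r}{1-\eta}.
\]
This vanishes at $\eta_r=\tb K_r/(K_r+1-\tb)$ and is positive for $\eta>\eta_r$. Note that $\eta_r\to\eta^*$. The new estimate is $I+(\beta-1)e'e'^\top$, and the next trial point is
\[
q_2-g(q_2)/\beta=:-Te'.
\]
For fixed $r$, every sufficiently large $T$ is attained by some $\eta\in(\eta_r,\eta_r+r)$. The residuals at the points after $x_k$, up to and including $q_2$, tend to zero with $r$. The corresponding safeguard levels do not depend on $r$. So all these steps, including the jump to $-Te'$, are accepted.

\medskip\noindent\textbf{6. Interpolation.} Add $r^2\Phi(\cdot/r)$ to $f$. By \eqref{model} and Steps 3--5, at each point $q$ of the path the prescribed residual differs from the present gradient by $o(\norm q)$. This is uniform in $\eta\in(\eta_r,\eta_r+r)$. Add a correction at each such point. Their supports have radius $o(\norm q)$.

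For small $r$, the corrections have disjoint supports. All new supports avoid the origin, the supports from earlier stages, and the finitely many points evaluated before $x_k$. Thus the earlier run is preserved, and
\begin{equation}\label{hess}
\norm{\nabla^2f-\tfrac12I}\le(\tfrac12-\eta^*)+(\eta^*-\mu)=\tfrac12-\mu.
\end{equation}
Also $g(x)=x/2$ on the disc $\norm x\le r/2$.

Call the corrections at $x_k$ and at the inserted point \emph{ray corrections}. The values of $\log\norm x$ on their supports form intervals of length $o(1)$. By decreasing $r$ at each stage, we arrange that, summed over all stages, these lengths are less than $-\log(1-\alpha/2)$ and the angles $|\phi|$ are less than $1/10$. Now fix $r$.

\medskip\noindent\textbf{7. The return.} The next frame will consist of $d_{\rm new}=e'$ and the unit vector $e_{\rm new}\perp e'$ closest to $d$. By the bound on the angles, $-e'$ is within angle $1/10$ of a negative half-axis of every frame used so far. So the ray through $-e'$ avoids all supports, except possibly those of ray corrections.

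The ray corrections do not depend on $\eta$. Consider $\log T$ modulo $-\log(1-\alpha/2)$. By the bound on the lengths, there are arbitrarily large $T$ for which the points
\begin{equation}\label{ray}
-(1-\alpha/2)^iTe',\qquad i\ge0,
\end{equation}
avoid all supports and all earlier evaluated points, and none has norm $2\delta_\nu$. At stage $j$, choose such a $T$ with $\log T\ge j$ and $T>2\delta_\nu$.

From now on all steps and residuals are parallel to $e'$. Write $q_2=\xi e'$ and $g(q_2)=\zeta e'$. The secant from $q_2$ to $-Te'$ has slope $(\zeta+T/2)/(\xi+T)$. For large $T$, this slope is close to $1/2$ and $0<\beta<1$. The update is therefore undamped, whether or not a restart occurs. The next trial point is
\[
\frac{T(\xi-2\zeta)}{T+2\zeta}\,e'.
\]
Since $(\xi-2\zeta)/r\to\ell(1-2\eta^*)$, it is a positive multiple of $e'$ of norm at most $r/4$, provided $r$ was chosen small. There $g(x)=x/2$.

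This trial point is rejected, and the iterates follow \eqref{ray}. Every further secant has slope $1/2$, so the estimate becomes $I-\frac12e'e'^\top$ and the further trial points equal $0$. The memory is empty or holds one multiple of $e'$. At the first point of \eqref{ray} with residual below $\delta_\nu$, the situation of Step~3 holds again.

\medskip\noindent\textbf{8. The limit.} Since $\delta_\nu\to0$ and the scales $r$ may be taken to tend to zero, the supports accumulate only at $0$. Every partial sum has value and gradient zero at $0$ and satisfies \eqref{hess}. The limit $f$ is therefore $\mu$-strongly convex with a $(1-\mu)$-Lipschitz gradient, and it is $C^\infty$ away from $0$. Its run is the one we constructed, and this run is unbounded.

Each stage accepts at most five steps, so $\nu\le5j$ during stage $j$. By \eqref{ray}, this stage has $\Omega(j)$ iterates, of which $O(1+\log j)$ have norm at most a fixed $M$. Summing over the stages proves the density statement. \qed

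\section{Proof of Theorem \ref{quadratic}}

Let $\sigma\in[2\tb^2,\tb]$ and $\Delta=\det A=\sigma/2-\tb^2$. Then $A\succeq0$ and $\operatorname{tr}A\le0.6$. Write $g_k=g(x_k)$ and $s_k=\tilde x_{k+1}-x_k$, and let $e_1,e_2$ be the standard basis. Rule (L) can be written as $\tilde y=y-(1-\theta)g(\tilde x_k)$.

\medskip\noindent\textbf{Iteration 1.} We have $s_0=\alpha e_1$, $g_1=(\alpha\sigma-1,\alpha\tb)$ and $\eta=\sigma$. Put
\[
\omega=1-\psi(\sigma)=\frac{\tb-\sigma}{1-\sigma}\in[0,\tb],\qquad
\beta=\sigma+\frac\omega\alpha(1-\alpha\sigma)\ge\tb.
\]
Then $B_1e_1=Ae_1-\frac\omega\alpha g_1=(\beta,(1-\omega)\tb)$ and $B_1e_2=e_2$. Hence
\[
s_1=\beta^{-1}(1-\alpha\sigma,\,-\tb).
\]
This step is accepted, since $\norm{g_1}=\norm{(I-\alpha A)e_1}\le1$.

\medskip\noindent\textbf{Iteration 2.} There is no restart, since $\norm{\hat s}/\norm{s_1}\ge\tb/\sqrt{1+\tb^2}>\tau$. The undamped update satisfies $B_2e_1=B_1e_1$ and $B_2s_1=As_1$, so it is
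\[
B_2=A-\frac\omega\alpha\,g_1w^\top,\qquad w=\big(1,(1-\alpha\sigma)/\tb\big).
\]
Let $v=\operatorname{adj}(A)g_1=(\alpha\Delta-\frac12,\tb)$. Then $w^\top v=\frac12(1-\alpha\sigma)-\alpha\tb^2$, and
\[
\det B_2=-N,\qquad B_2v=-Ng_1,\qquad
N:=\frac\beta2-2\Delta-(1+\omega)\tb^2.
\]
The damping ratio is $\eta=\det B_2/\det B_1=-N/\beta$.

Note that $(1+\omega)\tb^2\le0.11\beta$. So $N>\beta/4$ at $\sigma_0=2\tb^2$, while $N=\tb^2-\tb/2<0$ at $\sigma=\tb$. Let $\sigma_1\in(\sigma_0,\tb)$ be the first point at which $N=\beta/4$. On $[\sigma_0,\sigma_1]$ we have $\eta\le-1/4$, so the update is undamped. On this interval we also have $\Delta\le\beta/8\le N/2$. From $g_2=g_1+B_2s_1$ we get
\[
s_2=v/N-s_1,\qquad g(\tilde x_3)=(1+\Delta/N)g_1.
\]
The first coordinate of $s_2$ gives
\begin{equation}\label{s2}
\norm{s_2}\ge\frac{1/2-\alpha\Delta}{N}+\frac{1-\alpha\sigma}{\beta}.
\end{equation}

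\medskip\noindent\textbf{Iteration 3.} Two directions are stored, so a restart occurs. Put $\eta'=s_2^\top As_2/\norm{s_2}^2$ and $\omega'=\max(\tb-\eta',0)/(1-\eta')\le\tb$. Then $\det B_3=P/\norm{s_2}^2$, where
\[
P=s_2^\top\tilde y=s_2^\top As_2-\omega'(1+\Delta/N)\,s_2^\top g_1 .
\]
This is a continuous function of $\sigma\in[\sigma_0,\sigma_1]$.

At $\sigma_0$ we have $\sigma\le0.02$, $Av=0$ and $x^\top Ax=\frac12\big((2\tb,1)\cdot x\big)^2$. Hence
\[
s_2^\top As_2=s_1^\top As_1\le\tb^2/(2\beta^2).
\]
By \eqref{s2}, $\eta'\le\tb^2$, so $\omega'\ge0.9\tb$. Since $v^\top g_1>0$, we have $s_2^\top g_1\ge-s_1^\top g_1\ge0.96/\beta$. Therefore
\[
P\le\frac\tb\beta\Big(\frac{\tb}{2\beta}-0.86\Big)<0.
\]

At $\sigma_1$ we have $0.07\beta\le\Delta\le0.05$. So the smallest eigenvalue of $A$ is at least $\Delta/0.6\ge\beta/9$, and \eqref{s2} gives $\norm{s_2}\ge2.7/\beta$. Therefore
\[
P\ge\norm{s_2}\Big(\frac\beta9\cdot\frac{2.7}{\beta}-0.1\cdot\frac32\Big)>0.
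\]
Hence $P=0$ for some $\sigma\in(\sigma_0,\sigma_1)$. For this value, $A\succ0$ and $B_3$ is singular.

\medskip\noindent\textbf{Nearby starting points.} Fix this $\sigma$ and regard $P$ as a function of $x_0$. At $x_0=0$, the equation $P=0$ forces $0<\eta'<\tb$ and $s_2^\top g(\tilde x_3)>0$. Both coordinates of $As_1$ have modulus at most one, so $g_1$, $g_2$ and $g(\tilde x_3)$ have norm at most $3$. If $D>3^{2+\varepsilon}$, all three safeguard tests hold strictly. The run therefore takes the same branches for all $x_0$ near $0$, and there $P$ is a rational function of $x_0$ without poles.

This rational function is not identically zero. To see this, evaluate its formula at an $x_0$ with $g_0\ne0$ and $g_0^\top Ag_0=\tb\norm{g_0}^2$. Such a point exists because $\tb$ lies strictly between the eigenvalues of $A$. There $\omega=0$. Since $g_0$ is not an eigenvector, $s_0$ and $s_1$ are independent. So $B_2=A$, $g_2=(A-I)\hat s_1\ne0$, $g(\tilde x_3)=0$ and $P=s_2^\top As_2>0$.

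Thus $P\ne0$ almost everywhere near $0$, and there
\[
x_4=x_3-g_3-(s_2-\tilde y)\,s_2^\top g_3/P.
\]
At $x_0=0$ the numerator is nonzero, because $s_2^\top\tilde y=0$ and $s_2^\top g_3>0$. The run is homogeneous in $x_0-A^{-1}e_1$, so near $0$ the function $P$ vanishes on the line $\Lambda$ through $0$ and $A^{-1}e_1$. Hence $\norm{x_4}\ge c/\operatorname{dist}(x_0,\Lambda)-C$ near $0$, for some constants $c,C>0$. The right side is not integrable. \qed

\section{Proof of Theorem \ref{sharp}}

\textbf{Upper bound.} Rescale each pair so that $\norm{s_i}=1$, and let $\theta_i$ be its damping factor. We first show that a damped update is an exact secant update for the modified pair
\[
u_i=\theta_is_i+(1-\theta_i)\hat s_i,\qquad v_i=\theta_iy_i+(1-\theta_i)\hat s_i .
\]
We have $B_{i-1}\hat s_i=\hat s_i$ and $\hat s_i^\top u_i=\norm{\hat s_i}^2$. Therefore
\[
B_iu_i=B_{i-1}u_i+\theta_i(y_i-B_{i-1}s_i)=v_i.
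\]
Later updates preserve this equation, since their directions are orthogonal to $u_i$. The decomposition $u_i=\hat s_i+\theta_i(s_i-\hat s_i)$ is orthogonal, and $v_i-u_i=\theta_i(y_i-s_i)$. Hence
\[
\norm{u_i}\le1+\tb,\qquad\norm{v_i-u_i}\le1+\tb,\qquad\norm{v_i}\le2(1+\tb).
\]
For $i=1$ we have $u_1=s_1$ and $s_1^\top y_1\ge0$. So $\theta_1\le1$ and $\norm{v_1-s_1}\le1$. With $\beta=s_1^\top v_1=\det B_1\ge\tb$, this gives $\norm{v_1}^2\le2\beta$.

Let $\Pi$ be the orthogonal projection onto $S=\operatorname{span}\{s_i\}$, and let $V=[\Pi v_1,\dots,\Pi v_m]$, written in the Gram--Schmidt basis of $S$. In this basis $[u_1,\dots,u_m]$ is triangular with diagonal entries $\norm{\hat s_i}$. Since $B_m$ is the identity on $S^\perp$, \eqref{det} gives
\[
|\det V|=|\det B_m|\prod_i\norm{\hat s_i}\ge\beta(\tau\tb)^{m-1}.
\]
For a unit vector $w$, solve $Vc=\Pi w$. Then $w-\sum c_iv_i\in S^\perp$, so
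\[
B_m^{-1}w=w+\sum_ic_i(u_i-v_i).
\]
Cramer's rule and Hadamard's inequality give
\[
|c_1|\le(1+\tb)^{m-1}\Gamma,\qquad
|c_i|\le\frac{\sqrt{2\beta}\,\big(2(1+\tb)\big)^{m-2}}{\beta(\tau\tb)^{m-1}}
\le\sqrt{\tb/2}\,(1+\tb)^{m-2}\Gamma\quad(i\ge2).
\]
Summing proves the upper bound.

\medskip\noindent\textbf{Lower bound.} Put $\sigma=\sqrt{1-\tau^2}$. Take $s_1=e_1$, $y_1=\tb e_1$ and, for $2\le i\le m$,
\[
s_i=\sigma e_{i-1}+\tau e_i,\qquad y_i=2\sigma e_{i-1}+\tau\tb e_i .
\]
These pairs are admissible. By triangularity, each undamped update multiplies the determinant by $\tb$. So every ratio $\eta$ equals $\tb$, no damping occurs, and $B_ms_i=y_i$ for all $i$.

The case $m=1$ is immediate. For $m\ge2$, write $e_m=\sum c_iy_i$. Back substitution gives $|c_1|=\sigma^{m-1}\Gamma$ and $\sigma c_2=-\tb c_1/2$. The first coordinate of $B_m^{-1}e_m=\sum c_is_i$ is therefore $(1-\tb/2)c_1$. \qed

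\section{Proof of Theorem \ref{price}}

Both runs lie on a line along which the residual is nondecreasing. Along this line the estimate is a scalar, and rule (R) replaces $B>0$ by $\max(y/s,\tb B)$. A restart occurs whenever one direction is stored, so at most two updates separate $B_k$ from the identity. Hence $B_k\ge\tb^2$. Every trial step and every fallback step is thus $-g(x_k)$ times a number in $(0,\tb^{-2}]$.

(a) Use the instance in the proof of Lemma~\ref{embed}, with scalar $z$. Take $R(z)=\rho z^{2q}/(2q)$ on $[-1,1]$, continued by its tangent lines. For $0<x\le1$, the proximal point solves $z+z^{2q-1}=x$, so $0<g(x)\le x^{2q-1}$. Choose $x_0>0$ with $x_0^{2q-2}\le\tb^2/2$. By induction,
\[
x_k\ge x_{k+1}\ge x_k\big(1-\tb^{-2}x_k^{2q-2}\big)\ge x_k/2.
\]
It follows that $x_k^{-(2q-2)}$ increases by a bounded amount at each step. So $x_k\ge c'k^{-1/(2q-2)}$ for some $c'>0$, and the objective satisfies $R(x_k)\ge ck^{-q/(q-1)}$. Its minimum is zero.

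(b) On the segment of Lemma~\ref{relu}, each trial step and each fallback step decreases $t$ by at most $2\epsilon/\tb^2$. By induction, $x_k$ and $\tilde x_k$ have $t\in[1/2,1]$ for all $k\le\tb^2/(4\epsilon)$. \qed

\end{document}
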